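\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage{cite}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\K}{\mathcal{K}}

\title{Non-Splitting Coflow Scheduling in Heterogeneous Parallel Networks
without Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A coflow is a set of flows that counts as finished only when all of them are.
Chen (arXiv:2501.09293) used linear programming to approximate offline coflow
scheduling on $m$ parallel network cores, each an Electronic Packet Switch
(EPS) or a not-all-stop or all-stop Optical Circuit Switch (OCS). In that
model a flow stays on one core, where it may be paused, and flows of the same
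port pair may share a circuit. We give a short combinatorial proof of these
approximation guarantees, in the same model and with different algorithms. Let
$\tau$ be the largest number of flows at a port and let $\mu=\min\{\tau,m\}$.
Sending all traffic of each port pair through the core on which it alone would
finish first yields a makespan ratio of $\mu$ if all cores are EPS, and of
$2\mu$ for every other mix of cores. The proof consists of one averaging
inequality and the Birkhoff--von Neumann decomposition. Combined with a known
weight-reduction rule, the same two facts give ratios $8\mu$ and $16\mu$,
respectively, for the total weighted completion time with arbitrary release
times. Each ratio is at most the corresponding ratio of Chen. The results
concern the worst case only, as the algorithms make no attempt to balance load.

\medskip\noindent\textbf{Key words:} coflow, approximation algorithms, optical
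circuit switching, local ratio, parallel networks.
\end{abstract}

\section{Introduction}\label{sec:intro}
A stage of a data-parallel computation usually waits for a whole set of
transfers. Such a set is called a coflow~\cite{CS12}. A scheduler may minimize
the \emph{makespan}, the time at which the last coflow ends, or the
\emph{total weighted completion time} of the coflows.

\textbf{Heterogeneous parallel networks.}
Chen~\cite{Chen25} studies both objectives when the servers are joined by $m$
switches, called cores, of different speeds and types. An EPS core divides the
capacity of a port freely among flows. An OCS core connects ports in pairs and
pays a delay for each new circuit. The delay halts either the two ports
involved (not-all-stop) or the entire core (all-stop). No flow may be split
between cores.

\textbf{Approximation guarantees.}
Let $\tau$ be the largest number of flows at a port. The main results
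of~\cite{Chen25}, Theorems~4.5 and~5.6 there, give polynomial-time algorithms
with the ratios in Table~\ref{tab:ratios}. The makespan proof sets up a
parametric linear program (LP), finds its least feasible parameter by a
breakpoint search, rounds the solution, and applies three single-core
schedulers. The weighted objective needs a second, interval-indexed LP and a
second rounding.

\textbf{Technical challenge.}
A flow loads two ports at once, and the delay of a circuit is shared by all
flows that use it. We avoid the first difficulty by adding up the loads of a
port over all cores. A port uses at most $\min\{\tau,m\}$ cores, so this loses
exactly the factor that the theorem allows. In the sum, port pairs no longer
interact: each has a cheapest core, which is best for both of its ends. We
handle the second difficulty by dividing the cost of a port pair among its
flows in proportion to their sizes.

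\subsection{Our Contributions}
Throughout the paper,
\[
\mu=\min\{\tau,m\},\qquad
\sigma=\begin{cases}1&\text{if all cores are EPS,}\\2&\text{otherwise.}\end{cases}
\]
All results are for the offline model of~\cite{Chen25} with circuit reuse,
which Section~\ref{sec:model} restates.
\begin{itemize}
\item \textbf{Makespan.} Assigning each port pair to its cheapest core gives a
$\sigma\mu$-approximation (Theorem~\ref{thm:makespan}). One inequality yields
both the bound in $m$ and the bound in $\tau$, and one matrix decomposition
schedules all three types of core.
\item \textbf{Total weighted coflow completion time.} Running this algorithm
on greedily formed groups of coflows gives an $8\sigma\mu$-approximation for
arbitrary release times (Theorem~\ref{thm:weighted}).
\end{itemize}
Both algorithms are deterministic and run in polynomial time. No LP occurs in
them or in their analysis. The two theorems imply every ratio
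of~\cite{Chen25} in Table~\ref{tab:ratios}, including the hybrid cases.

The theorems of~\cite{Chen25} are phrased for particular LP-based algorithms,
and replacing those algorithms is the source of the simplification. For
completeness, Appendix~\ref{app:heavy} also derives the ratio $\sigma\mu$ for
the makespan rounding of~\cite{Chen25} itself. We do not reanalyze the
interval-indexed algorithm.

\begin{table}[t]
\caption{Approximation ratios. WCT is the total weighted completion time with
arbitrary release times; the term $+4$ is absent for zero release times. For a
hybrid network, take the largest entry among its core types.}
\label{tab:ratios}
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|c|c|}
\hline
Objective & Core type & Chen~\cite{Chen25} & This paper\\ \hline
Makespan & EPS & $\min\{\tau,m\}$ & $\min\{\tau,m\}$\\
 & Not-all-stop OCS & $2\min\{\tau,m\}$ & $2\min\{\tau,m\}$\\
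 & All-stop OCS & $2\min\{2\tau-1,m+\tau-1,2m\}$ & $2\min\{\tau,m\}$\\ \hline
WCT & EPS & $8\min\{\tau,2m\}+4$ & $8\min\{\tau,m\}$\\
 & Not-all-stop OCS & $16\min\{\tau,2m\}+4$ & $16\min\{\tau,m\}$\\
 & All-stop OCS & $16\min\{2\tau-1,2m+\tau-1,4m\}+4$ & $16\min\{\tau,m\}$\\ \hline
\end{tabular}
\end{table}

\subsection{Organization}
Section~\ref{sec:related} describes earlier work and the ideas taken from it,
and Section~\ref{sec:model} fixes the model. The makespan is treated in
Section~\ref{sec:makespan} and the weighted objective in
Section~\ref{sec:weighted}. Closing remarks and two short appendices follow.

\section{Related Work}\label{sec:related}

\subsection{Coflow Scheduling in EPS-based Networks}
Our treatment of weights follows a known pattern. Building an order from the
back, by subtracting the loads of a bottleneck from the weights, is the
primal-dual algorithm of Mastrolilli \textit{et al.}~\cite{MQSSU10} for
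concurrent open shop. Ahmadi \textit{et al.}~\cite{AKPY20} extended it to
coflows and release times. We present it in local-ratio form~\cite{BE85}.
Geometric grouping is a standard device~\cite{HSSW97}, which Qiu
\textit{et al.}~\cite{QSZ15} applied to coflows. For one EPS core, Khuller and
Purohit~\cite{KP16} obtained ratios $8$ without release times and $12$ with
them by way of concurrent open shop. In the open shop and coflow results just
cited, the load of a machine or port is additive over jobs. Circuit reuse
destroys additivity, and Lemma~\ref{lem:lower} supplies the substitute.

For several EPS cores, Weaver~\cite{HXN20} schedules one coflow within a
factor $m$, and Chen~\cite{Chen23} obtains ratio $O(\log m/\log\log m)$ for
the weighted objective.

\subsection{Coflow Scheduling in OCS-based Networks}
Sunflow~\cite{HSN16} and Reco-Sin~\cite{Tan21} are $2$-approximations for one
coflow on one not-all-stop and one all-stop core, respectively. The OCS
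construction in Lemma~\ref{lem:core} is that of Reco-Sin. M\"acker
\textit{et al.}~\cite{MMP20} give a constant ratio for weighted order
scheduling with family setups on one machine, which corresponds to one input
port of one OCS core. Wang \textit{et al.}~\cite{WSTT26} use an ordering LP to
obtain weighted ratios $32m$ and $32m+2$, without and with release times, for
not-all-stop cores with a common delay that every flow pays separately.

\subsection{Coflow Scheduling in Hybrid EPS/OCS Networks}
The closest work is~\cite{Chen25}, from which we take the model and the port
inequality~\eqref{eq:port}. It also surveys results for two cores with
splitting. A sequel~\cite{Chen26} obtains absolute constants by iterative LP
relaxation when every flow pays for its own circuit, and leaves circuit reuse
open. Without OCS cores the two models agree, and its ratios $\min\{\tau,3\}$
and $8\min\{\tau,4\}$ are better than ours when $\mu$ is large.

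Our assignment rule comes from unrelated machines, where placing each job on
its fastest machine is a well-known $m$-approximation (see, e.g.,
\cite{LST90}). The proportional shares are those of average cost
pricing~\cite{MS94}. What we add is the observation that these rules, applied
to whole port pairs, can replace both LPs of~\cite{Chen25}.

\section{System Model and Problem Formulation}\label{sec:model}

\subsection{Network Model}
There are $N$ input ports and $N$ output ports, each attached to all $m$
cores. A \emph{pair} $e=(i,j)$ consists of an input and an output, and we
write $e\ni v$ if port $v$ is one of them. Core $q$ has a rate $r_q>0$ and a
delay $\delta_q$. The cores operate independently.
\begin{itemize}
\item \textbf{EPS core.} Here $\delta_q=0$. The rates of the flows through any
one port may add up to at most $r_q$.
\item \textbf{OCS core.} Here $\delta_q>0$. Data of pair $e$ moves at rate
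$r_q$, and only while circuit $e$ is up. The circuits always form a matching,
which is empty at time $0$. Setting up a circuit occupies its two ports
exclusively for time $\delta_q$, after which it can serve any number of flows
of its pair. On a \emph{not-all-stop} core the other ports are unaffected. On
an \emph{all-stop} core a whole matching is set up at once, and nothing is
sent in the meantime.
\end{itemize}
The time that $z$ units of one pair need on core $q$ is
\[
p_q(z)=z/r_q+\delta_q\quad(z>0),\qquad p_q(0)=0 .
\]
If core $q$ has carried at least $z_e\ge0$ units of each pair $e$ by time $t$,
then
\begin{equation}\label{eq:port}
\sum_{e\ni v}p_q(z_e)\le t\qquad\text{for every port }v.
\end{equation}
On an EPS core this is the capacity of $v$. On an OCS core every pair with
$z_e>0$ needs a setup, and the setups and transmissions at $v$ are disjoint in
time.

\subsection{Traffic Model}
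Each coflow $k\in\K$ has a weight $w_k>0$, a release time $a_k\ge0$, and
demands $d_{ek}\ge0$, not all zero. A \emph{flow} is a tuple $(e,k)$ with
$d_{ek}>0$, and $\tau$ is the maximum over ports $v$ of the number of flows
with $e\ni v$. All numbers are rational and known in advance. For
$U\subseteq\K$ let $D_e(U)=\sum_{k\in U}d_{ek}$.

\subsection{Problem Formulation}
A feasible schedule sends each flow through a single core, starting no earlier
than the release of its coflow. A flow may be paused and resumed on that core.
The completion time $C_k$ is the time at which the last flow of coflow $k$
ends. We minimize either $\max_kC_k$, in which case all $a_k=0$, or
$\sum_kw_kC_k$. In both cases $\OPT$ is the minimum over feasible schedules.

\section{Approximation Algorithm for Minimizing the Makespan}\label{sec:makespan}
Define the \emph{cost} of $z$ units of one pair and the \emph{load} of a set
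$U$ of coflows by
\[
c(z)=\min_q p_q(z),\qquad
\Lambda(U)=\max_v\sum_{e\ni v}c\bigl(D_e(U)\bigr).
\]
Both are nondecreasing. We show that $U$ needs time at least $\Lambda(U)/\mu$
and can be sent in time $\sigma\Lambda(U)$. Pairs with $D_e(U)=0$ are omitted
from all sums that divide by $D_e(U)$.

\subsection{Lower Bound}
Only the case $S=U$ of the next lemma is needed for the makespan. The general
case has the same proof and is used in Section~\ref{sec:weighted}.

\begin{lem}\label{lem:lower}
Let $S\subseteq U\subseteq\K$. If a feasible schedule completes all coflows of
$S$ by time $t$, then for every port $v$,
\[
\sum_{e\ni v}\frac{D_e(S)}{D_e(U)}\,c\bigl(D_e(U)\bigr)\le\mu t .
\]
In particular, $\Lambda(S)\le\mu t$.
\end{lem}
\begin{proof}
For $0<z\le D$ and every core $q$,
\[
\frac zD\,c(D)\le\frac zD\,p_q(D)=\frac z{r_q}+\frac zD\,\delta_q\le p_q(z),
\]
and $\frac zDc(D)\le p_q(z)$ also holds for $z=0$. Let $z_{eq}$ be the part of
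$D_e(S)$ that the schedule sends through core $q$. Then $z_{eq}\le D_e(U)$, so
\[
\sum_{e\ni v}\frac{D_e(S)}{D_e(U)}\,c\bigl(D_e(U)\bigr)
=\sum_q\sum_{e\ni v}\frac{z_{eq}}{D_e(U)}\,c\bigl(D_e(U)\bigr)
\le\sum_q\sum_{e\ni v}p_q(z_{eq}).
\]
On the right, each core contributes at most $t$ by~\eqref{eq:port}, and it
contributes nothing unless it carries a flow at $v$. Since flows are not
split, at most $\min\{\tau,m\}$ cores do so. Taking $U=S$ gives the last
claim.
\end{proof}

\subsection{Scheduling on Each Core}
We use the Birkhoff--von Neumann decomposition~\cite{Bir46} in the following
form. Its standard proof is recalled in Appendix~\ref{app:bvn}.

\begin{thm}\label{thm:bvn}
Let $A$ be a nonnegative rational $N\times N$ matrix whose largest row or
column sum is $\rho$. In polynomial time one can find at most $N^2$
permutation matrices $\Pi_u$ and numbers $\lambda_u>0$ with
$\sum_u\lambda_u=\rho$ and $\sum_u\lambda_u\Pi_u\ge A$ entrywise. If $A$ is
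integral, so are the $\lambda_u$.
\end{thm}

\begin{lem}\label{lem:core}
Suppose that core $q$ is given $z_e$ units of each pair $e$, and that
$\sum_{e\ni v}p_q(z_e)\le B$ for all ports $v$. In polynomial time one can
schedule this data within time $B$ if $q$ is an EPS core, and within time $2B$
if $q$ is an OCS core of either type.
\end{lem}
\begin{proof}
For an EPS core, decompose the matrix $A_e=z_e/r_q$ and serve each matching
$\Pi_u$ at full rate for time $\lambda_u$. This takes time $\rho\le B$.

For an OCS core, decompose the integral matrix
$A_e=\lceil z_e/(r_q\delta_q)\rceil$. Since $\delta_qA_e\le p_q(z_e)$, we have
$\delta_q\rho\le B$. For each $u$ in turn, set up all circuits of $\Pi_u$
simultaneously and hold them for time $\lambda_u\delta_q$. Both OCS types
allow this. Pair $e$ is connected for time at least $\delta_qA_e\ge z_e/r_q$.
As $\lambda_u\ge1$, the total time is
$\sum_u(1+\lambda_u)\delta_q\le2\delta_q\rho\le2B$.
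\end{proof}

\subsection{Assignment and Analysis}

\begin{algorithm}[H]
\caption{Cheapest-Core Scheduling}\label{alg:cheap}
\begin{algorithmic}[1]
\REQUIRE a set $U$ of released coflows
\STATE For each pair $e$, assign all flows of $U$ on $e$ to one core $q$ that
minimizes $p_q(D_e(U))$.
\STATE Schedule all cores in parallel by Lemma~\ref{lem:core}.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:makespan}
Algorithm~\ref{alg:cheap} runs in polynomial time and sends $U$, without
splitting any flow, within time $\sigma\Lambda(U)$. For the makespan problem
and $U=\K$, its makespan is at most $\sigma\mu\,\OPT$.
\end{thm}
\begin{proof}
A pair $e$ assigned to core $q$ has $p_q(D_e(U))=c(D_e(U))$. Hence every core
satisfies the hypothesis of Lemma~\ref{lem:core} with $B=\Lambda(U)$, which
proves the first claim. Lemma~\ref{lem:lower}, applied to an optimal schedule,
gives $\Lambda(\K)\le\mu\,\OPT$.
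\end{proof}

Since $\tau\ge1$, we have $\mu\le\min\{2\tau-1,\,m+\tau-1,\,2m\}$. Thus
Theorem~\ref{thm:makespan} gives all makespan ratios in
Table~\ref{tab:ratios}, for pure and hybrid networks alike.

\section{Approximation Algorithm for Minimizing the Total Weighted Completion
Time}\label{sec:weighted}
We write the weight vector as a nonnegative combination of vectors that have a
simple lower bound, and build one schedule that is good for all of them.

\subsection{Lower Bound}
For a nonempty set $U\subseteq\K$ let
\[
h(U)=\max\Bigl\{\Lambda(U),\ \max_{k\in U}a_k\Bigr\}.
\]
This function is positive and nondecreasing. We divide $h(U)$ into
\emph{shares} $b^U_k\ge0$, $k\in U$. If $h(U)=\Lambda(U)$, fix a port $v$ that
attains $\Lambda(U)$ and put
\[
b^U_k=\sum_{e\ni v}\frac{d_{ek}}{D_e(U)}\,c\bigl(D_e(U)\bigr).
\]
Otherwise, give the share $h(U)$ to one coflow of $U$ with $a_k=h(U)$, and
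zero to the rest. In both cases $\sum_{k\in U}b^U_k=h(U)$. The shares satisfy
a version of the classical single-machine inequality~\cite{Que93}.

\begin{lem}\label{lem:square}
Every feasible schedule satisfies
$\sum_{k\in U}b^U_kC_k\ge h(U)^2/(2\mu)$ for every nonempty $U\subseteq\K$.
\end{lem}
\begin{proof}
If $h(U)>\Lambda(U)$, the sum is at least $h(U)^2$ because $C_k\ge a_k$.
Otherwise, number the coflows of $U$ so that $C_1\le C_2\le\cdots$.
Lemma~\ref{lem:lower} with $S=\{1,\dots,k\}$ and $t=C_k$ says that
$b^U_1+\dots+b^U_k\le\mu C_k$. Therefore
\[
\mu\sum_kb^U_kC_k\ge\sum_k\sum_{l\le k}b^U_kb^U_l
\ge\frac12\Bigl(\sum_kb^U_k\Bigr)^2=\frac{h(U)^2}2.\qedhere
\]
\end{proof}

\subsection{Grouping and Scheduling with Release Times}
Algorithm~\ref{alg:group} subtracts a multiple of the current shares from the
weights until some coflow has no weight left. That coflow receives an integer
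label, possibly negative, and is removed. Coflows with equal labels are sent
together.

\begin{algorithm}[H]
\caption{Grouping by Weight Reduction}\label{alg:group}
\begin{algorithmic}[1]
\STATE $U\leftarrow\K$; $w'\leftarrow w$.
\WHILE{$U\ne\emptyset$}
\STATE Among the $k\in U$ with $b^U_k>0$, let $k^*$ minimize $w'_k/b^U_k$, and
let $\theta_U$ be this minimum.
\STATE $w'_k\leftarrow w'_k-\theta_Ub^U_k$ for all $k\in U$.
\STATE $g(k^*)\leftarrow\lceil\log_2h(U)\rceil$;
$U\leftarrow U\setminus\{k^*\}$.
\ENDWHILE
\STATE For each nonempty group $G_\ell=\{k:g(k)=\ell\}$, start the schedule of
Algorithm~\ref{alg:cheap} for $G_\ell$ at time $\sigma2^\ell$.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}
Let $\mathcal U$ be the chain of nonempty sets $U$ that occur in the loop, and
let $\hat C_k$ be the completion times produced by the algorithm.

\begin{lem}\label{lem:windows}
The schedule of Algorithm~\ref{alg:group} is feasible, and
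$\hat C_k\le4\sigma h(U)$ whenever $k\in U\in\mathcal U$.
\end{lem}
\begin{proof}
When the label $\ell$ is first given, the current set contains $G_\ell$, so
$h(G_\ell)\le2^\ell$ by monotonicity. Hence all of $G_\ell$ is released by its
start time $\sigma2^\ell$. By Theorem~\ref{thm:makespan} the group ends by
time $\sigma2^{\ell+1}$, and no later group starts before then. This proves
feasibility. A coflow $k\in U$ is labeled when the current set is some
$U'\subseteq U$, so
$\hat C_k\le\sigma2^{g(k)+1}\le4\sigma h(U')\le4\sigma h(U)$.
\end{proof}

\begin{thm}\label{thm:weighted}
For arbitrary release times, Algorithm~\ref{alg:group} runs in polynomial time
and satisfies $\sum_kw_k\hat C_k\le8\sigma\mu\,\OPT$.
\end{thm}
\begin{proof}
The choice of $k^*$ keeps $w'$ nonnegative, so all $\theta_U\ge0$. Each coflow
$k$ is removed with $w'_k=0$, which means that
\begin{equation}\label{eq:weights}
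w_k=\sum_{U\in\mathcal U:\,k\in U}\theta_Ub^U_k .
\end{equation}
Let $C^*_k$ be the completion times of an optimal schedule.
By~\eqref{eq:weights} and Lemmas~\ref{lem:windows} and~\ref{lem:square},
\begin{align*}
\sum_kw_k\hat C_k
&=\sum_{U\in\mathcal U}\theta_U\sum_{k\in U}b^U_k\hat C_k
\le4\sigma\sum_{U\in\mathcal U}\theta_U\,h(U)^2\\
&\le8\sigma\mu\sum_{U\in\mathcal U}\theta_U\sum_{k\in U}b^U_kC^*_k
=8\sigma\mu\,\OPT .
\end{align*}
There are $|\K|$ iterations and at most $|\K|$ groups. The shares are computed
directly from the input, and the $\theta_U$ solve the nonsingular triangular
system~\eqref{eq:weights}. Hence all numbers have polynomial length.
\end{proof}

Each of $\min\{\tau,2m\}$ and $\min\{2\tau-1,\,2m+\tau-1,\,4m\}$ is at least
$\mu$. Thus Theorem~\ref{thm:weighted} gives all weighted ratios in
Table~\ref{tab:ratios}, and it does not need the term $+4$.

\subsection{Discussion of the Guarantees}
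\textbf{What has been removed.}
Lemma~\ref{lem:lower} and the formula for $\Lambda$ replace the makespan LP,
the breakpoint search, and the rounding
\cite[Lemmas~4.1, 4.2, and~4.4]{Chen25}. Lemma~\ref{lem:core} replaces three
single-core bounds and the separate all-stop analysis.
Lemmas~\ref{lem:square} and~\ref{lem:windows} replace the time normalization,
the interval-indexed LP, its rounding, and the recursion for start times
\cite[Lemmas~5.1--5.5]{Chen25}.

\textbf{Why all-stop cores cost no more.}
The proof of \cite[Lemma~B.2]{Chen25} also reaches the bound $2\delta_q\rho$
of Lemma~\ref{lem:core}. It then maximizes the data and the number of circuits
over the ports separately. Keeping both terms at the same port is shorter and
removes the gap between the two OCS types.

\textbf{Limits of the analysis.}
Algorithm~\ref{alg:cheap} can lose the factor $\mu$ on very simple inputs.
With $m$ unit-rate EPS cores and $\tau\le m$ unit flows on one pair, it takes
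time $\tau$, while $\OPT=1$. We therefore make no claim that it matches the
simulation results of~\cite{Chen25}. As noted there, returning the better of a
guaranteed schedule and a heuristic one preserves the guarantee.

\section{Concluding Remarks}
In the model of~\cite{Chen25}, the ratios $\sigma\mu$ for the makespan and
$8\sigma\mu$ for the weighted completion time follow from summing the load of
a port over the cores and decomposing a matrix into matchings. Guarantees of
order $\min\{\tau,m\}$ thus require neither linear programming nor load
balancing. Our argument does not settle whether the absolute constants
of~\cite{Chen26} extend to circuit reuse.

\appendix
\section{Birkhoff--von Neumann Decomposition}\label{app:bvn}
\begin{proof}[Proof of Theorem~\ref{thm:bvn}]
Some row sum is below $\rho$ if and only if some column sum is. While this is
the case, raise the common entry of such a row and column until one of the two
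sums reaches $\rho$. After at most $2N$ steps all sums equal $\rho$.

By Hall's theorem, the support of a nonzero nonnegative matrix with all row
and column sums equal contains a perfect matching $\Pi$. Subtract
$\lambda\Pi$, where $\lambda$ is the least entry on $\Pi$. Every sum drops by
$\lambda$ and at least one entry becomes zero. After at most $N^2$ such steps
the matrix is zero, and the multipliers add up to $\rho$. Only sums,
differences, and minima are taken, so integrality and any common denominator
are preserved.
\end{proof}

\section{Heavy-Core Rounding}\label{app:heavy}
This appendix is not used above. It shows that Lemma~\ref{lem:core} also gives
\cite[Theorem~4.5]{Chen25} for the rounding analyzed there, with the all-stop
ratio lowered to $2\mu$. The system $\mathrm{LP}(T)$ of~\cite{Chen25} has
variables $x_{ekq},y_{eq}\ge0$ and, for all flows $(e,k)$, cores $q$, and
ports $v$, the constraints
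\begin{gather*}
\sum_{q'}x_{ekq'}=1,\qquad x_{ekq}\le y_{eq},\qquad
x_{ekq}=0\ \text{ if }p_q(d_{ek})>T,\\
\sum_{e\ni v}\Bigl(\sum_k\frac{d_{ek}}{r_q}\,x_{ekq}+\delta_qy_{eq}\Bigr)\le T .
\end{gather*}
By~\eqref{eq:port}, the indicators of the cores and circuits used by an
optimal schedule solve $\mathrm{LP}(\OPT)$. The algorithm of~\cite{Chen25}
starts from a solution for the least feasible $T$, so $T\le\OPT$. Both of its
rounding rules send each flow to a core with $x_{ekq}\ge1/m$.

\begin{prop}
Given a solution of $\mathrm{LP}(T)$, assign each flow $(e,k)$ to any core
with $x_{ekq}\ge1/m$. Schedule EPS cores by Birkhoff--von Neumann
decomposition, all-stop cores by Reco-Sin, and not-all-stop cores by Sunflow,
as implemented in~\cite{Chen25}. Then the makespan is at most $\sigma\mu T$.
\end{prop}
\begin{proof}
The load estimate is that of~\cite{Chen25}. Fix $q$ and $v$, and let $z_e$ be
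the data of pair $e$ assigned to $q$. If $z_e>0$, then
$z_e\le m\sum_kd_{ek}x_{ekq}$ and $1\le my_{eq}$. Hence
$\sum_{e\ni v}p_q(z_e)\le mT$. This sum is also at most $\tau T$, since each
assigned flow adds at most $p_q(d_{ek})\le T$ to it. So the hypothesis of
Lemma~\ref{lem:core} holds with $B=\mu T$.

The first two schedulers are the constructions in the proof of that lemma,
except that Reco-Sin omits unused time. Sunflow sets up a circuit for a
waiting pair as soon as both of its ports are free, and then sends all of its
data. Until a pair is finished, one of its two ports is therefore busy, so it
is finished by time $2B$.
\end{proof}

The last argument also shows that Algorithm~\ref{alg:cheap} may use Sunflow on
not-all-stop cores. Theorems~\ref{thm:makespan} and~\ref{thm:weighted} then
hold without pausing any flow on those cores.

\end{document}
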